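\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tg}{\widetilde{g}}

\title{P-MMF Revisited: A Short Proof of the Regret Bound\\ for Provider Max-min Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the regret guarantee of P-MMF, an online re-ranking method of Xu et al.\ that trades user preference against max-min fairness among providers. The published proof combines conjugate functions, the geometry of the dual feasible region, a martingale argument and an external theorem on momentum. We give a self-contained proof of about one page. It evaluates the Lagrangian at one explicit price vector, where a single inequality accounts for dual feasibility, fairness and exhausted capacity. For the method with a correctly scaled gradient, this bounds the \emph{cumulative} regret by $O(T^{1/2})$, a factor $T$ more than the published statement asserts, without assuming bounded prices. For the listing exactly as printed, we derive the published inequality in a few lines from the first round alone. One correction is unavoidable: the constant $H$ in that inequality cannot be an arbitrary bound on the price iterates. We give a counterexample, and an explicit value of $H$ that works for every horizon.
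\end{abstract}

\section{Introduction}

A recommender system serves its users, and it also decides how much exposure each provider receives. Max-min fairness judges this decision by the provider that fares worst. Xu et al.~\cite{pmmf} pursue it online with P-MMF. The method keeps a price for every provider, recommends the items with the best price-adjusted scores, and updates the prices by gradient descent with momentum. Their main result \cite[Theorem~3]{pmmf} is an explicit regret bound of order $T^{1/2}$ over $T$ rounds.

Their proof follows Balseiro, Lu and Mirrokni~\cite{blm21}. It rewrites the reward through conjugate functions, applies optional stopping, and passes to the averaged price by convexity. It then builds a comparison price using the recession cone of the dual region, and separately estimates the rounds after a provider runs out of capacity. Momentum is handled by citation. We show that these steps can be replaced by two direct estimates of one sum and a summation by parts.

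The statement itself needs care. The objective in~\cite{pmmf} is an average over rounds, so every algorithm has bounded regret. A bound of order $T^{1/2}$ is informative only for $T$ times the regret, and for that purpose the printed gradient lacks a factor $T$. We therefore treat both the informative statement and the printed one.

The paper makes three contributions.

(1) We give a short proof of the $O(T^{1/2})$ bound on cumulative regret. It covers every learning rate and momentum coefficient, and it recovers the published constants (Theorem~\ref{thm:main}).

(2) We prove the published inequality for the unmodified listing without analyzing any price update (Theorem~\ref{thm:printed}).

(3) We show by examples that a condition on $H$ is needed in both results, and that the unmodified listing can have linear cumulative regret (Section~\ref{sec:examples}).

\section{Related Work}

Exposure guarantees for providers have been studied both offline and online. Patro et al.~\cite{fairrec} gave an offline method based on fair division. Xu et al.~\cite{pmmf} introduced P-MMF, and their later work on feedback loops reuses its regret bound \cite[Theorem~3]{ltp}.

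The analysis belongs to online resource allocation. Agrawal and Devanur~\cite{ad} reduced stochastic allocation to online learning of prices, and they scale the prices by the ratio of the optimum to the budget. Balseiro et al.~\cite{blm23} stop at the first depletion and compare with a price placed on the depleted resource. The closest work is their regularized version~\cite{blm21}, which covers max-min fairness without momentum and adds a term for the regularizer to the comparison price. En et al.~\cite{en} recently analyzed another fair allocation model through bounded prices and optional stopping. For momentum, Alacaoglu et al.\ \cite[Lemma~1]{ammc} found a telescoping decomposition and applied it on compact domains. Balseiro et al.~\cite{pid} treated momentum as a case of general linear filters of past gradients.

The shortest earlier route to Theorem~\ref{thm:main} that we know is to insert such a momentum bound into the proof of~\cite{blm21}. We keep the primal--dual outline of that route. Our comparison price is an explicit form of the one in~\cite{blm21}, scaled as in~\cite{ad}. Our summation by parts is that of~\cite{ammc}, applied to the usual analysis of online gradient descent~\cite{zinkevich}. Using weak duality round by round is also standard; see, for example, \cite[Appendix~B.3]{rada}. The saving comes from keeping the Lagrangian whole and using that exposure never decreases. No round after the first depletion is examined, and no Lipschitz estimate, recession cone or averaging of prices is needed.

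\section{Provider Fair Re-ranking}

We use the model of~\cite{pmmf}. There are $m$ providers and a finite set $\mathcal I$ of items, each owned by one provider. The matrix $A$ has $A_{ip}=1$ if provider $p$ owns item $i$, and $A_{ip}=0$ otherwise. A list of $K$ items is a vector in
$\X=\{x\in\{0,1\}^{\mathcal I}:\sum_i x_i=K\}$.
Users $u_1,\dots,u_T$ are independent and identically distributed, and user $u$ has scores $s_u\in[0,1]^{\mathcal I}$. An online algorithm chooses the list $x_t$ after seeing $u_1,\dots,u_t$.

Provider $p$ has capacity $\gamma_p>0$, and $\lambda>0$ is the weight of fairness. The exposure vector, the regularizer and the objective are
\[
 e=\sum_{t=1}^T A^\top x_t,\qquad
 r(e)=\min_p\frac{e_p}{\gamma_p},\qquad
 W=\frac1T\sum_{t=1}^T\ip{s_{u_t}}{x_t}+\lambda r(e).
\]
Let $W_{OPT}$ be the largest value of $W$ attainable in hindsight subject to $e\le\gamma$. We assume this problem is feasible, so $\sum_p\gamma_p\ge KT$. Put
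\[
 V=\E[W_{OPT}]\le K+\lambda,\qquad \Reg=V-\E[W].
\]
We call $T\cdot\Reg$ the cumulative regret.

We write $\|v\|$ for the Euclidean norm and $|v|^2=\sum_p\gamma_p^2v_p^2$ for the weighted square norm of~\cite{pmmf}. Throughout, $|\cdot|^2$ is $\sigma$-strongly convex with $\sigma>0$. This means $|v|^2\ge\frac\sigma2\|v\|^2$ for all $v$, or equivalently $\sigma\le2\min_p\gamma_p^2$.

\section{Our approach: one comparison price}

We first describe the algorithm and then state the bounds. All proofs are in the appendix, and they use no cited result.

\subsection{The P-MMF algorithm}

Prices range over the convex set
\[
 \D=\Big\{\mu\in\mathbb R^m:\ \sup_{b\le\gamma}\,[\lambda r(b)+\ip{\mu}{b}]<\infty\Big\}.
\]
The bracket is affine along each ray from $\gamma$ in a direction $-d\le0$, with slope $-\lambda\max_p(d_p/\gamma_p)-\ip{\mu}{d}$. So the supremum is finite exactly when no slope is positive, and it is then attained at $b=\gamma$. Hence
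\begin{equation}\label{eq:D}
 \D=\Big\{\mu:\ \sum_p\gamma_p\max(0,-\mu_p)\le\lambda\Big\}.
\end{equation}
This description is needed only in Section~\ref{sec:factor} and to see that Algorithm~\ref{alg} is well defined.

\begin{algorithm}[h]
\caption{P-MMF with learning rate $\eta>0$ and momentum $\alpha\in[0,1)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\mu_1=0$, \ $g_0=0$, \ $\beta_1=\gamma$
\FOR{$t=1,\dots,T$}
\STATE $x_t\in\argmax_{x\in\X}\ \ip{s_{u_t}}{x}/T-\ip{\mu_t}{A^\top x}$, excluding providers with $\beta_{t,p}\le0$
\STATE $\beta_{t+1}=\beta_t-A^\top x_t$
\STATE $b_t\in\argmax_{b\le\gamma}\ \lambda r(b)+\ip{\mu_t}{b}$ \quad (for instance $b_t=\gamma$)
\STATE $\tg_t=b_t-TA^\top x_t$
\STATE $g_t=\alpha g_{t-1}+(1-\alpha)\tg_t$
\STATE $\mu_{t+1}=\argmin_{\mu\in\D}\ \ip{g_t}{\mu}+|\mu-\mu_t|^2/\eta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule. If fewer than $K$ items remain available, the list may be left short or completed arbitrarily.

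By the \emph{printed listing} we mean Algorithm~1 of~\cite{pmmf}, where $b_t$ is called $\mathbf e_t$. It differs from the version above in three ways.
\begin{itemize}
\item It has $\eta$ in place of $1/\eta$, and $\alpha$ in place of $1-\alpha$. This only renames the parameters. Our names match their roles in the bound and the appendix of~\cite{pmmf}.
\item It maximizes over $b\le\beta_t$. The appendix of~\cite{pmmf} uses $b\le\gamma$, as we do.
\item It sets $\tg_t=b_t-A^\top x_t$, which compares a target for the whole horizon with the exposure of one round. Our factor $T$ restores the scaling of~\cite{blm21}.
\end{itemize}

\subsection{Regret bounds}

Theorem~3 of~\cite{pmmf} assumes that $\|\tg_t\|<G$ and that the squared distance from the initial price satisfies $|\mu_t|^2\le H$. With $\bar r\le1$ an upper bound on the regularizer, it asserts
\begin{equation}\label{eq:source}
 \Reg\le R:=\frac{K(1+\lambda\bar r+\bar r)}{\min_p\gamma_p}+\frac H\eta
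 +\frac{G^2\eta(T-1)}{(1-\alpha)\sigma}+\frac{G^2}{2(1-\alpha)^2\sigma\eta}.
\end{equation}
This is false for some admissible values of $H$ (Section~\ref{sec:H}). The analysis needs the distance to the comparison price, which a bound on the iterates does not control. However, an admissible $H$ stays admissible when enlarged, and any $H\ge\lambda^2+(K+\lambda)^2$ suffices in both theorems below.

\begin{theorem}[Regret Bound]\label{thm:main}
If $\|\tg_t\|\le G$ for all $t$, then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
 T\cdot\Reg\le\frac{\lambda^2+V^2}{\eta}+\frac{G^2\eta\,(T-\frac12)}{(1-\alpha)\sigma}.
\end{equation}
In particular, let $H\ge\lambda^2+V^2$. Then \eqref{eq:source} holds for all $T\ge2$ and $\eta>0$, and the stronger bound $T\cdot\Reg\le R$ holds for all $T\ge1$ and $\eta\le1$.
\end{theorem}

Suppose $\gamma=T\rho$ for a fixed vector $\rho$, as in the experiments of~\cite{pmmf}, and take $b_t=\gamma$. Then $G=T(\|\rho\|+K)$ and $\sigma=2T^2\min_p\rho_p^2$ are valid, so $G^2/\sigma$ does not depend on $T$. The choice $\eta=T^{-1/2}$ gives cumulative regret $O(T^{1/2})$.

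The proof compares the algorithm's prices with a price vector that charges the first exhausted provider and subsidizes the worst-off one. The following lemma bounds the cost of this comparison.

\begin{lemma}\label{lem}
If $\|\tg_t\|\le G$ for all $t$, then on every run of Algorithm~\ref{alg}, for all $\mu\in\D$ and $1\le n\le T$,
\[
 \sum_{t=1}^n\ip{\tg_t}{\mu_t-\mu}\le\frac{|\mu|^2}{\eta}+\frac{G^2\eta\,(n-\frac12)}{(1-\alpha)\sigma}.
\]
\end{lemma}

For the printed listing there is a still shorter argument. Its first gradient is so large that $R$ is at least the whole optimum $V$.

\begin{theorem}[Printed Listing]\label{thm:printed}
Run the printed listing with $m,T\ge2$, $\eta>0$ and $\alpha\in[0,1)$. Suppose $\|\tg_1\|\le G$ and $H\ge0$. Then \eqref{eq:source} holds whenever
\[
 (16H+m)\,m\,(T-1)\ge32V^2 .
\]
In particular, it holds for every $T\ge2$ if $H\ge V^2$, and for every $H$ if $T\ge1+32V^2/m^2$.
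\end{theorem}

The last condition covers the main experiments of~\cite{pmmf}, where $K\le20$, $\lambda=1$, $m\ge23$ and $T=256$. The excluded cases are degenerate. If $m=1$, the regret is zero. If $T=1$, the list maximizes the user's score, so $\Reg\le\lambda K/\min_p\gamma_p$, which gives \eqref{eq:source} with $\bar r=1$.

\section{Examples}\label{sec:examples}

Two examples show that the corrections above are needed. In both, $K=1$ and there are two providers with one item each.

\subsection{A bound on the iterates does not suffice}\label{sec:H}

Let $T=4$, $\gamma=(8,8)$ and $\lambda=200$, and let every user have scores $(1,0)$. Take $\eta=1$ and $\alpha=\frac12$, so that the two parameter conventions agree. The argument applies to both versions of the algorithm.

For $\mu\in[-\frac14,0]^2$ we have
\[
 \lambda r(b)+\ip{\mu}{b}\le\Big(25+\sum_p\mu_p\Big)\min_p b_p,
\]
with equality when the two coordinates of $b$ agree. So $\mu\in\D$, and at any maximizer $\min_p b_p$ equals the smaller of the two upper limits on $b$. At such prices $b_t\in[5,8]^2$ and $\tg_t\in[0,8]^2$. The unconstrained price step is $-g_t/128$. By induction, $g_t\in[0,8]^2$, the constraint $\mu\in\D$ never binds, and $\mu_t\in[-\frac{t-1}{16},0]^2$ for $t\le5$.

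In rounds $1$ to $4$ the two prices therefore differ by less than $1/T$. Item~1 is always shown, and $W=1$. Showing each item twice gives $\frac12+50$, so $\Reg\ge49.5$. Yet $G=12$, $\sigma=128$, $H=8$ and $\bar r=1$ meet the hypotheses of \cite[Theorem~3]{pmmf}, and they give
\[
 R=25.25+8+6.75+2.25=42.25 .
\]

\subsection{The printed listing can have linear cumulative regret}\label{sec:factor}

Let $T$ be even, $\gamma=(T/2,T)$ and $\lambda=\frac14$. Let the scores be $(1,0)$ or $(\frac12,0)$ with equal probability. Run the printed listing with any $\eta$ and $\alpha$, breaking ties toward the largest $b_{t,1}$. We show by induction that in each round $t\le T/2$ we have $\mu_{t,1}\le0$ and item~1 is shown.

If $\mu_{t,1}\le0$, the adjusted score of item~1 is at least $1/(2T)$. By \eqref{eq:D}, that of item~2 is at most $1/(4T)$, so item~1 is shown. Next take any maximizer $b$, move it in the direction $\gamma$ until it meets an upper limit, and then raise its first coordinate to $\beta_{t,1}$. By \eqref{eq:D} and $\beta_{t,2}=\gamma_2$, neither move lowers $\lambda r(b)+\ip{\mu_t}{b}$. Thus $b_{t,1}=\beta_{t,1}\ge1$ and $\tg_{t,1}\ge0$. The same held in earlier rounds, so $g_{t,1}\ge0$. It follows that $\mu_{t+1,1}\le0$, because resetting a positive first coordinate to zero stays in $\D$ and lowers the objective of the price update.

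So item~1 goes to the first $T/2$ users and item~2 to the rest, for an expected average score of $\frac38$. Giving item~1 to the best $T/2$ users yields the same exposures and an expected average score of $\frac12-o(1)$. Hence $\Reg\ge\frac18-o(1)$, however $\eta$ and $\alpha$ are tuned.

\section{Conclusion}

The regret bound of P-MMF follows from one comparison price and one summation by parts. With the gradient correctly scaled, this argument controls the cumulative regret and needs no bound on the iterates. For the printed listing, the published inequality follows from the first round alone. In both cases the only added requirement is a lower bound on $H$, which cannot be dropped in general.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\tau$ be the first round at the end of which some provider has no capacity left, with $\tau=T$ if there is no such round. We estimate the sum over $t\le\tau$ of
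\[
 L_t(\mu)=\ip{s_{u_t}}{x_t}+\lambda r(b_t)+\ip{\mu}{b_t-TA^\top x_t}.
\]

\textbf{At the algorithm's prices.} For a fixed $\mu\in\D$, let
\[
 \ell(u,\mu)=\max_{x\in\X,\ b\le\gamma}\big[\ip{s_u}{x}+\lambda r(b)+\ip{\mu}{b-TA^\top x}\big].
\]
In $\ell(u_t,\mu)$, take $x$ to be the $t$-th list of the hindsight optimum and $b$ to be that optimum's exposure vector. On averaging over $t$ the price terms cancel, so $\frac1T\sum_{t=1}^T\ell(u_t,\mu)\ge W_{OPT}$. Hence $\E_u[\ell(u,\mu)]\ge V$.

For $t\le\tau$ no provider is excluded, so $L_t(\mu_t)=\ell(u_t,\mu_t)$. Both $\mu_t$ and the event $\{t\le\tau\}$ are determined by $u_1,\dots,u_{t-1}$. Therefore
\begin{equation}\label{eq:lower}
 \E\sum_{t\le\tau}L_t(\mu_t)\ge\sum_{t=1}^T\Pr(t\le\tau)\,V=V\,\E[\tau].
\end{equation}

\textbf{At the comparison price.} Let $y=\sum_{t\le\tau}A^\top x_t$, so that $y\le e$. Choose $q$ with $e_q/\gamma_q=r(e)$. If $\tau<T$, choose $p$ with $y_p\ge\gamma_p$ and set $C=V$. If $\tau=T$, choose any $p$ and set $C=0$. Writing $\mathbf 1_p$ for the $p$-th unit vector, define
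\[
 \mu^*=\frac{C}{\gamma_p}\mathbf 1_p-\frac{\lambda}{\gamma_q}\mathbf 1_q .
\]
Whether or not $p=q$, we have $|\mu^*|^2\le\lambda^2+V^2$. Since $r(b)\le b_q/\gamma_q$,
\[
 \lambda r(b)+\ip{\mu^*}{b}\le C\qquad\text{for all }b\le\gamma .
\]
This shows that $\mu^*\in\D$. Applied to each $b_t$, it also gives
\begin{equation}\label{eq:upper}
 \sum_{t\le\tau}L_t(\mu^*)
 \le\sum_{t\le\tau}\ip{s_{u_t}}{x_t}+T\lambda\frac{y_q}{\gamma_q}+C\Big(\tau-T\frac{y_p}{\gamma_p}\Big)
 \le TW+V(\tau-T).
\end{equation}

\textbf{Subtracting.} Take expectations in \eqref{eq:upper} and subtract it from \eqref{eq:lower}. The terms $V\,\E[\tau]$ cancel, leaving
\[
 T\,(V-\E[W])\le\E\sum_{t\le\tau}\ip{\tg_t}{\mu_t-\mu^*}.
\]
Lemma~\ref{lem} holds on every run, so it applies with $n=\tau$ and $\mu=\mu^*$. This proves \eqref{eq:main}.

For $T\ge2$, dividing \eqref{eq:main} by $T$ gives \eqref{eq:source}, because $(T-\frac12)/T\le T-1$. For $\eta\le1$, write $T-\frac12=(T-1)+\frac12$. The extra half contributes at most the last term of $R$, so $T\cdot\Reg\le R$.
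\end{proof}

\subsection{Proof of Lemma~\ref{lem}}
\begin{proof}
Put $\kappa=G^2/\sigma$, $d_t=\mu_t-\mu$ and $\delta_t=\mu_t-\mu_{t+1}$. Convexity of $\|\cdot\|^2$ and induction give $\|g_t\|^2\le(1-\alpha^t)G^2$. Hence $\ip{g_t}{v}\le c_t|v|$ for all $v$, where $c_t=\sqrt{2\kappa(1-\alpha^t)}$.

Since $\mu_{t+1}$ minimizes a quadratic over the convex set $\D$, first-order optimality gives
\begin{equation}\label{eq:prox}
 \eta\ip{g_t}{\mu_{t+1}-\nu}\le|\mu_t-\nu|^2-|\mu_{t+1}-\nu|^2-|\delta_t|^2\qquad(\nu\in\D).
\end{equation}
Taking $\nu=\mu_t$ yields $2|\delta_t|^2\le\eta\ip{g_t}{\delta_t}\le\eta c_t|\delta_t|$, so $\ip{g_t}{\delta_t}\le\eta c_t^2/2$. Now substitute $\tg_t=(g_t-\alpha g_{t-1})/(1-\alpha)$, sum by parts, and use \eqref{eq:prox} with $\nu=\mu$:
\begin{align*}
 \sum_{t=1}^n\ip{\tg_t}{d_t}
 &=\sum_{t=1}^{n-1}\ip{g_t}{d_{t+1}}+\sum_{t=1}^{n-1}\frac{\ip{g_t}{\delta_t}}{1-\alpha}+\frac{\ip{g_n}{d_n}}{1-\alpha}\\
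 &\le\frac{|\mu|^2-|d_n|^2}{\eta}+\frac{\eta\kappa}{1-\alpha}\sum_{t=1}^{n-1}(1-\alpha^t)+\frac{c_n|d_n|}{1-\alpha}.
\end{align*}
By completing the square, the two terms containing $|d_n|$ total at most
\[
 \frac{\eta c_n^2}{4(1-\alpha)^2}=\frac{\eta\kappa}{1-\alpha}\cdot\frac12\sum_{t=0}^{n-1}\alpha^t .
\]
Finally, $\sum_{t=1}^{n-1}(1-\alpha^t)+\frac12\sum_{t=0}^{n-1}\alpha^t\le n-\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:printed}}
\begin{proof}
Since $\mu_1=0$ and $\beta_1=\gamma$, we have $b_1=\gamma$. The coordinates of $\tg_1=\gamma-A^\top x_1$ therefore sum to $\sum_p\gamma_p-K$. This is at least $\frac m2\min_p\gamma_p$, because $\sum_p\gamma_p\ge KT\ge2K$. By Cauchy--Schwarz,
\[
 G^2\ge\frac m4\min_p\gamma_p^2\ge\frac{m\sigma}{8}.
\]
Dropping the first term of $R$ and using the arithmetic--geometric mean inequality,
\[
 R\ge\frac{H+m/16}{\eta}+\frac{m(T-1)}{8}\,\eta\ge\sqrt{\frac{(16H+m)\,m\,(T-1)}{32}}\ge V .
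\]
Since $W\ge0$, we have $\Reg\le V\le R$.
\end{proof}

\end{document}
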